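# Sharp Minimax Error Rates for Crowdsourcing and the Exact Exponent of the Worker Clustering Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Imamura, Sato and Sugiyama (2018) gave a minimax lower bound for crowdsourcing that allows any class prior and any confusion matrices. It never exceeds $1/n$ for $n$ tasks, and it is vacuous for an informative crowd. The sharper known results need regularity conditions. We prove non-asymptotic upper and lower bounds for the Dawid and Skene (DS) model without such conditions. The lower bound is the Chernoff bound divided by an explicit factor, whose order cannot be improved in general. We then apply it to the worker clustering (WC) model with hidden clusters and unequal workloads, and determine the exact minimax exponent as a function of the class prior and the workloads. If majority voting is consistent and no class is vanishingly rare, this exponent is attained without knowing the clusters or their number.

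## 1 Introduction

Crowdsourcing replaces one reliable label with several cheap and unreliable ones. The model of Dawid and Skene (1979) describes each worker by a confusion matrix, and the basic theoretical question is how accurately the ground truths can then be recovered. Imamura et al. (2018) emphasized the *laissez-faire setting*, where a few workers label many tasks and most label very few. They proposed the WC model for this setting and analyzed it through a lower bound based on Fano's inequality.

Two problems remain. First, the available lower bounds trade generality for accuracy. The bound of Imamura et al. is general but has the wrong exponent. Gao et al. (2016) found the right exponent under conditions that exclude zero entries and weak crowds. Second, both analyses treat the confusion matrix of each worker as known. They therefore cannot measure the loss caused by a worker who labels too few tasks to be assessed.

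For the first problem, we prove a reverse Chernoff inequality with universal constants for arbitrary product distributions on finite sets. It gives two-sided bounds for every DS model (Theorem 1). It also gives the exact exponent with no condition on the entries of the confusion matrices (Corollary 2).

For the second problem, we treat the whole record of a worker as one observation. Its alphabet grows with the workload and its likelihood ratio can be unbounded, both of which our inequality allows. A two-stage estimator matches the resulting exponent (Theorem 3).

## 2 Related Work

**Table 1.** Lower bounds. Here $m$ is the number of workers and $I$ is their total Chernoff information for the hardest pair of classes.

| Work | Confusion matrices | Conditions | Result |
|---|---|---|---|
| Imamura et al. (2018) | known | none | $O(e^{-2I}/n)$ for a fixed number of classes |
| Gao et al. (2016) | known | positive entries, strong crowd | $e^{-(1+o(1))I}$ |
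| Manino et al. (2019) | known | binary, symmetric | $e^{-I-O(\sqrt m)}$ for bounded log-odds |
| Zhou and Li (2019) | known | moment conditions | exact order |
| Karger et al. (2014) | hidden | binary, symmetric | exponent up to a constant |
| Theorem 1 | known | none | $e^{-I}/(8D)$ with explicit $D$ |
| Theorem 3 | hidden | Assumption 2 | exact exponent, unequal workloads |

The first line of work assumes known confusion matrices. Let $K$ be the number of classes and $\pi_{\min}$ the smallest entry. Gao et al. (2016) require $\log K=o(I)$, $\log(1/\pi_{\min})=o(I/\sqrt m)$, and sufficiently many expert workers. For symmetric binary workers they need only $\log(1/\pi_{\min})=o(I)$. Berend and Kontorovich (2015) and Manino et al. (2019) gave finite-sample bounds for symmetric binary workers. Kontorovich and Avital (2025) added non-uniform priors and asymmetric workers, but their exponents do not match in the asymmetric case.

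For general binary testing, Shannon et al. (1967) used exponential tilting and lost a factor exponential in a standard deviation. Zhou and Li (2019) found the exact order of the prefactor, assuming equal supports, a third-moment bound and a large variance. Their constants depend on that moment bound. We start from the same tilting, but replace normal approximation by the martingale argument behind the Efron–Stein inequality.

The second line of work draws hidden reliabilities from a prior. For symmetric binary workers on random regular assignments, Karger et al. (2014) obtained the exponent up to a constant. Ok et al. (2016) proved that belief propagation is asymptotically optimal for fixed degrees with enough labels per task, without an explicit exact exponent.

Revealing all other ground truths in a lower bound, and refining a rough estimate in an upper bound, are established ideas in community detection (Abbe and Sandon, 2015; Gao et al., 2017). We use both. For a fixed common workload, our exponent is analogous to the generalized Chernoff–Hellinger divergence of hypergraph block models (Zhang and Tan, 2021). Our workloads may range from $1$ to $n$ within one crowd.

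## 3 Dawid and Skene Model

There are $n$ tasks, $m$ workers and $K\ge2$ classes. Task $i$ has ground truth $G_i\in[K]$. Worker $j$ labels the tasks in $A_j\subseteq[n]$, and $W_i=\{j:i\in A_j\}$. The assignment is *complete* if every $A_j=[n]$.

Worker $j$ has a stochastic matrix $\pi^j$ with rows $\pi^j_{g*}$. Given the ground truths, matrices and assignment, the labels $X_{i,j}$, $i\in A_j$, are independent, with
$$\mathbb P(X_{i,j}=k)=\pi^j_{G_ik}.$$

Estimators may be randomized. The loss and the minimax error rate are
$$\mathscr L(\hat G,G)=\frac1n\sum_{i=1}^n\mathbf 1(\hat G_i\ne G_i),\qquad \mathcal M=\inf_{\hat G}\sup_{G\in[K]^n}\mathbb E[\mathscr L(\hat G,G)].$$
We write $\mathcal B(\rho)\le\mathcal M$ for the Bayes error rate when the $G_i$ are drawn independently from a class prior $\rho$.

## 4 Minimax Error Analysis

Let $(P_j,Q_j)$ be finitely many pairs of distributions on finite sets, and let $\Omega_j$ be the intersection of the supports of $P_j$ and $Q_j$. For $t\in[0,1]$, define
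$$B_j(t)=\sum_{x\in\Omega_j}P_j(x)^{1-t}Q_j(x)^t,\qquad C_j=-\log\min_tB_j(t).$$
Thus $C_j$ is the Chernoff information of one observation. Let $\Delta_j$ be the maximum minus the minimum of $\log(Q_j/P_j)$ on $\Omega_j$, with $\Delta_j=0$ if $\Omega_j$ is empty. Minimizing over sets $J$ of indices, put
$$D=\min_J\Big\{1+3\sum_{j\notin J}(e^{C_j}-1)+13\Big(\sum_{j\in J}(e^{\Delta_j/4}-1)^2\Big)^{1/2}\Big\}.\tag{1}$$

For task $i$ and classes $g\neq h$, apply these definitions to $(\pi^j_{g*},\pi^j_{h*})$, $j\in W_i$. Denote the value of (1) by $D_i^{gh}$, and set
$$I_i^{gh}=-\log\min_t\prod_{j\in W_i}B_j(t),\qquad R_i^{gh}=-\log\min_t\rho_g^{1-t}\rho_h^t\prod_{j\in W_i}B_j(t).$$

**Assumption 1.** The labels follow the model of Section 3, with fixed and known confusion matrices and assignment.

**Theorem 1.** *Under Assumption 1,*
$$\frac1n\sum_{i=1}^n\max_{g<h}\frac{e^{-I_i^{gh}}}{8D_i^{gh}}\ \le\ \mathcal M\ \le\ \frac{K-1}{n}\sum_{i=1}^n\max_{g<h}e^{-I_i^{gh}}.$$
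*For every class prior, omitting classes of probability zero,*
$$\frac1n\sum_{i=1}^n\max_{g<h}\frac{e^{-R_i^{gh}}}{4D_i^{gh}}\ \le\ \mathcal B(\rho)\ \le\ \frac1n\sum_{i=1}^n\sum_{g<h}e^{-R_i^{gh}}.$$

The proof is in Appendix A. Any choice of $J$ in (1) gives a valid lower bound, which can be evaluated by one-dimensional convex minimizations.

If the $C_j$ are bounded, then $D=O(m)$. If the $\Delta_j$ are bounded, then $D=O(\sqrt m)$. For symmetric binary workers, Manino et al. (2019) and Kontorovich and Avital (2025) lose the factor $e^{\|\Delta\|_2/4}$. Convexity gives $D\le13e^{\|\Delta\|_2/4}$, so we recover that bound up to a constant. For identical workers of fixed accuracy, we improve its loss from $e^{\Theta(\sqrt m)}$ to $O(\sqrt m)$.

A few dominant workers can make $D$ large, but their labels can be summed out exactly. Take a complete assignment and $0\le s\le m$. For a pair $g<h$, let $E$ consist of the $s$ workers with the largest $C_j$, and let $P_E,Q_E$ be the laws of their labels. Define
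$$e^{-I(s)}=\max_{g<h}\sum_x\min_t P_E(x)^{1-t}Q_E(x)^t\prod_{j\notin E}B_j(t),$$
where $x$ ranges over the common support. For a maximizing pair, let $c(s)=\max_{j\notin E}C_j$, with $c(m)=0$. We write $I=I(0)$, which is the exponent of Gao et al. (2016).

**Corollary 2.** *For a complete assignment with $I<\infty$, we have $c(s)\le 2I(s)/(s+1)$ and*
$$I(s)-\log(K-1)\le-\log\mathcal M\le I(s)+c(s)+\log(8+48I(s)).$$

If $I=\infty$, then $\mathcal M=0$. Otherwise, suppose that $\log K=o(I)$.

Taking $s=0$ gives $\mathcal M=e^{-(1+o(1))I}$ whenever $c(0)=o(I)$. Since $c(0)\le\log(1/\pi_{\min})$, this contains the theorem of Gao et al. It weakens their condition on the entries by at least a factor $\sqrt m$ and removes their condition on experts.

If $c(0)$ is not $o(I)$, let $s=\min(m,s')$ with $s'\to\infty$ arbitrarily slowly. Then $\mathcal M=e^{-(1+o(1))I(s)}$ with no further condition.

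## 5 Worker Clustering Model

We now draw the $\pi^j$ independently from a distribution $\mu$ and hide them from the estimator. The WC model is the case where $\mu$ gives mass $\tau_l$ to a matrix $\Lambda_l$, $l\in[L]$. Continuous distributions, such as Dirichlet priors, are also allowed.

As in the synthetic experiments of Imamura et al. (2018), worker $j$ has a prescribed workload $N_j\in[n]$, and $A_j$ is an independent, uniformly random set of that size. Put $p_j=N_j/n$. The mean number of labels per task is $\ell=\sum_jp_j$.

A worker who sees the classes $(g,y_1,\dots,y_r)$ answers $x=(x_0,\dots,x_r)$ with probability
$$q(x\mid g,y)=\mathbb E_{\pi\sim\mu}\Big[\pi_{gx_0}\prod_{s=1}^r\pi_{y_sx_s}\Big].$$
For $0<t<1$, define
$$\psi^{gh}(t,y)=\sum_xq(x\mid g,y)^{1-t}q(x\mid h,y)^t,\qquad b_r^{gh}(t,\rho)=\mathbb E_{y\sim\rho^{\otimes r}}\,\psi^{gh}(t,y).$$
The exponent is
$$R(\rho,\mu)=\min_{g\ne h}\sup_{0<t<1}F^{gh}(t,\rho),\qquad F^{gh}(t,\rho)=-\sum_{j=1}^m\log\big(1-p_j+p_jb^{gh}_{N_j-1}(t,\rho)\big).$$

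Fix $K$, $\mu$ and a nonempty compact set $\mathcal P$ of class priors. Let $\mathcal G$ contain every $G$ whose class proportions are within $\ell^{-1}+n^{-1/3}$ of some $\rho\in\mathcal P$ in the maximum norm. The choice $\mathcal P=\{\rho\}$ describes a given class prior, and the whole simplex gives $\mathcal G=[K]^n$. We consider a sequence of problems in which $n$, $m$ and the workloads vary.

**Assumption 2.**

1. We have $\ell\to\infty$. For some $\delta\to0$, the workers with $p_j\le\delta$ supply at least a fixed positive fraction of all labels.
2. The rows of $\bar\pi=\mathbb E_\mu\pi$ are distinct, and $c_0=\min_{g\ne h}\mathbb E_\mu\sum_k\min(\pi_{gk},\pi_{hk})>0$.
3. For each $\rho\in\mathcal P$, the matrix $\pi$ is $\mu$-almost surely a measurable function of its rows $\{\pi_{g*}:\rho_g>0\}$.

The first condition holds for the Zipf workloads $N_j=\lceil n/j\rceil$ with $m\le n$ and $m\to\infty$. It imposes no relation between the growth rates of $n$ and $\ell$. The second permits zero entries, spammers and adversaries. The third is automatic for positive priors. It holds on the whole simplex if any two clusters differ in every row.

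**Theorem 3.** *Under Assumption 2, $R^*=\inf_{\rho\in\mathcal P}R(\rho,\mu)$ is of order $\ell$, and*
$$\inf_{\hat G}\sup_{G\in\mathcal G}\mathbb E[\mathscr L(\hat G,G)]=\exp\big(-(1+o(1))R^*\big).$$
*The rate is attained in polynomial time, given the function $q$. If every $\rho\in\mathcal P$ is positive and $\bar\pi_{gg}>\bar\pi_{gk}$ for all $k\ne g$, it is attained in polynomial time without knowledge of $\mu$ or $\mathcal P$.*

The proof is in Appendix B. A label from worker $j$ is worth, in the exponent, exactly what it would be worth if that worker's other $N_j-1$ tasks had known answers. The last claim shows that the number of clusters need not be selected to reach this exponent.

## 6 Examples

### 6.1 Sharpness of the Lower Bound

Take a complete assignment, and let $D$ refer to a pair attaining $I$.

**Proposition 4.**

*(a) Let $K=2$ and $m$ be odd. If every worker errs with the same probability $\epsilon\in(0,1/2)$ on both classes, then*
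$$e^{-I}/(8D)\le\mathcal M\le14e^{-I}/D.$$

*(b) Fix $a\in(0,1)$. Let every worker have rows $(a,1-a)$ and $(1-\epsilon,\epsilon)$, where $\epsilon=a^m/m$. As $m\to\infty$, we have $C_j\le\log(1/a)$ eventually, and*
$$\mathcal M\le\frac{(1+o(1))e^{-I}}{m(1/a-1)}\le\frac{(3+o(1))e^{-I}}{D}.$$

*(c) For all $\pi$, the lower bound on $\mathcal M$ in Theorem 1 is at least $e^{-2I}/48$. For all $\rho$ and $\pi$, the bound of Imamura et al. (2018) satisfies*
$$\frac1{n\log K}\Big(H(\rho)-\sum_{j,g,h}\rho_g\rho_h\mathrm{KL}(\pi^j_{g*}\|\pi^j_{h*})-\frac{\log2}n\Big)\le\frac{(K-1)e^{-2I}}{n\log K},$$
*where $H$ is the entropy and $\mathrm{KL}$ the Kullback–Leibler divergence.*

The proof is in Appendix C. Parts (a) and (b) show that both terms of (1) have the right order in the worst case. Part (b) also shows that the familiar prefactor $m^{-1/2}$ fails without regularity conditions, even for identical workers of bounded information.

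### 6.2 Effect of the Workloads

Let $K=2$. Suppose that a worker is perfect with probability $a\in(0,1)$ and otherwise tosses a fair coin. By symmetry and concavity the best $t$ is $1/2$. The two values of $q$ differ only when all the worker's other answers are correct. Hence
$$R^*=-\sum_j\log(1-p_jd_{N_j}),\qquad d_N=\Big(\sqrt{a+(1-a)2^{-N}}-\sqrt{(1-a)2^{-N}}\Big)^2.$$
Known clusters would replace $d_N$ by $a$. For $a=0.1$, we get $d_2\approx0.009$ and $d_{10}\approx0.083$. Treating the clusters as known thus overstates the exponent more than tenfold when each worker labels two tasks.

Some restriction on the workloads is necessary. Let every $N_j=n$, and take two symmetric binary clusters with accuracies $0.9,0.1$ and weights $0.6,0.4$. Flipping all ground truths is equivalent to exchanging the weights. By data processing and Lemma 5 below, the minimax error over $[2]^n$ is at least $(2\sqrt{0.24})^m/O(m)$, which exceeds $e^{-0.03m}$ for large $m$. In contrast, $R^*/m\to-\log0.6>0.5$ as $n\to\infty$.

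## 7 Conclusions

We bounded the minimax and Bayes error rates of every DS model from both sides, and determined the exact exponent of the WC model with hidden clusters and unequal workloads. The factor $D$ is sharp in the worst case, though not for every crowd. Theorem 3 is asymptotic and assumes random task selection. We leave hidden clusters on an arbitrary fixed assignment open.

## Appendix A: Proofs of Theorem 1 and Corollary 2

**Lemma 5 (Reverse Chernoff inequality).** *Let $P=\prod_{j=1}^mP_j$ and $Q=\prod_{j=1}^mQ_j$. For $\alpha,\beta>0$, put $Z=\min_{t\in[0,1]}\alpha^{1-t}\beta^t\prod_jB_j(t)$. Then*
$$\frac Z{4D}\le\sum_x\min(\alpha P(x),\beta Q(x))\le Z.$$

*Proof.* The upper bound is Chernoff's, and follows from $\min(a,b)\le a^{1-t}b^t$. For the lower bound we may assume that every $\Omega_j$ is nonempty.

**First, we choose a tilt.** Give $\prod_j\Omega_j$ the product law with marginals $P_j^{1-t}Q_j^t/B_j(t)$. Define
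$$\phi=\frac{\beta Q}{\alpha P+\beta Q},\qquad w=\phi^{1-t}(1-\phi)^t,\qquad u=\mathbb Ew.$$
Since
$$(\alpha P)^{1-t}(\beta Q)^tw=\frac{\alpha P\,\beta Q}{\alpha P+\beta Q}\le\min(\alpha P,\beta Q),$$
the sum in the lemma is at least $Zu$ for every $t$. It suffices to find one $t$ with $u\ge1/(4D)$.

If $\mathbb E\phi\ge1/2$ at $t=0$, or $\mathbb E\phi\le1/2$ at $t=1$, then $u\ge1/2$ at that endpoint. Otherwise continuity gives $t\in(0,1)$ with $\mathbb E\phi=1/2$. For this $t$,
$$\tfrac14=\mathbb E[\phi(1-\phi)]+\operatorname{Var}\phi\le u+\operatorname{Var}\phi.\tag{2}$$

**Second, we vary one coordinate.** Fix all coordinates except $x_j$, and write $\mathbb E_j$ and $\operatorname{Var}_j$ for the mean and variance over $x_j$. For some $y\in(0,1)$, we have $\phi=yQ_j/S$, where $S=(1-y)P_j+yQ_j$. Extend $\phi$ by this formula to the support of $S$, over which the following sums run. Put
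$$\eta=\sum\frac{P_jQ_j}S,\qquad c=\frac{y^{1-t}(1-y)^t}{B_j(t)}.$$
Direct substitution gives $\mathbb E_jw=c\eta$, $\sum S\phi=y$ and $\sum S\phi(1-\phi)=y(1-y)\eta$.

By the weighted AM–GM inequality, the tilted marginal is at most $cS/(y(1-y))$. Therefore
$$\operatorname{Var}_j\phi\le\frac{c}{y(1-y)}\sum S(\phi-y)^2=c(1-\eta)\le(e^{2C_j}-1)\mathbb E_jw.$$
The last step uses $\eta\ge B_j(1/2)^2\ge e^{-2C_j}$, which follows from the Cauchy–Schwarz inequality.

Hölder's inequality gives a second bound:
$$\mathbb E_j\phi\le\mathbb E_j\phi^{1-t}=\frac{y^{1-t}}{B_j(t)}\sum\Big(\frac{P_jQ_j}S\Big)^{1-t}Q_j^t\le\frac{(y\eta)^{1-t}}{B_j(t)}.$$
In the same way, $\mathbb E_j(1-\phi)\le((1-y)\eta)^t/B_j(t)$. Thus
$$\operatorname{Var}_j\phi\le\mathbb E_j\phi\;\mathbb E_j(1-\phi)\le c\eta/B_j(t)\le e^{C_j}\mathbb E_jw.$$
As $\min(z^2-1,z)\le3(z-1)$ for $z\ge1$, the two bounds yield
$$\operatorname{Var}_j\phi\le3(e^{C_j}-1)\mathbb E_jw.\tag{3}$$

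Now let two values of $x_j$ give $(\phi,w)$ and $(\phi',w')$, with $\phi\ge\phi'$. The log-odds of $\phi$ and $\phi'$ differ by some $d\in[0,\Delta_j]$, and
$$\phi-\phi'=\phi(1-\phi')(1-e^{-d}),$$
$$w^{1-t}(w')^t=\phi^{1-t}(1-\phi')^te^{-t(1-t)d}\ge\phi(1-\phi')e^{-d/4}.$$
Using $z-z^{-3}\le4(z-1)$ for $z\ge1$, we obtain
$$|\phi-\phi'|\le\lambda_j(w+w'),\qquad\lambda_j=4(e^{\Delta_j/4}-1).\tag{4}$$

**Third, we sum over the coordinates.** Let $\phi_j$ and $w_j$ be the conditional means of $\phi$ and $w$ given $x_1,\dots,x_j$. Put $v_j=\operatorname{Var}_j\phi_j$, so that $\operatorname{Var}\phi=\sum_j\mathbb Ev_j$. Let $J$ attain (1). For $j\notin J$, Jensen's inequality and (3) give
$$\mathbb Ev_j\le\mathbb E\operatorname{Var}_j\phi\le3(e^{C_j}-1)u.\tag{5}$$

For $j\in J$, let primes denote an independent resampling of $x_j$. Averaging (4) over the later coordinates gives $|\phi_j-\phi_j'|\le\min\{1,\lambda_j(w_j+w_j')\}$. Hence, for any $a>0$,
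$$(\phi_j-\phi_j')^2\le2a\lambda_j^2(w_j+w_j')+\mathbf 1(w_j>a)+\mathbf 1(w_j'>a).$$
Taking half the conditional mean gives
$$v_j\le2a\lambda_j^2w_{j-1}+\mathbb P(w_j>a\mid x_1,\dots,x_{j-1}).$$

Let $\sigma$ be the first $j\ge1$ with $w_j>a$, or $\infty$ if there is none. Doob's maximal inequality gives $\mathbb P(\sigma\le m)\le u/a$. With $\lambda^2=\sum_{j\in J}\lambda_j^2$, we get
$$\sum_{j\in J}\mathbb E[v_j\mathbf 1(\sigma\ge j)]\le2a\lambda^2u+\sum_j\mathbb P(\sigma=j)\le2a\lambda^2u+\frac ua.$$
Since $0\le\phi\le1$, we also have
$$\sum_j\mathbb E[v_j\mathbf 1(\sigma<j)]=\sum_k\mathbb E[\mathbf 1(\sigma=k)\operatorname{Var}(\phi\mid x_1,\dots,x_k)]\le\frac u{4a}.$$
Adding these bounds and taking the infimum over $a$ gives $\sum_{j\in J}\mathbb Ev_j\le\sqrt{10}\,\lambda u$.

**Finally,** combine this with (2), (5) and $4\sqrt{10}<13$ to obtain $1/4\le Du$. ∎

*Proof of Theorem 1.* Let $P_g$ be the law of the labels of task $i$ when $G_i=g$. Under a product prior on $G$ the tasks are independent. The Bayes error of task $i$ is therefore
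$$\sum_x\Big(\sum_g\rho_gP_g(x)-\max_g\rho_gP_g(x)\Big).$$
This lies between the maximum and the sum, over $g<h$, of $\sum_x\min(\rho_gP_g,\rho_hP_h)$. Lemma 5 gives both bounds on $\mathcal B(\rho)$.

For the lower bound on $\mathcal M$, draw each $G_i$ independently and uniformly from its maximizing pair, and use Lemma 5 with $\alpha=\beta=1/2$. For the upper bound, maximum likelihood mistakes $g$ for $h$ with probability at most $\sum_x\min(P_g,P_h)\le e^{-I_i^{gh}}$. Sum over $h\ne g$. ∎

*Proof of Corollary 2.* Take a pair attaining $I(s)$. Each $-\log B_j$ is concave and nonnegative on $[0,1]$, so $C_j\le-2\log B_j(1/2)$. Setting $t=1/2$ in the definition of $I(s)$ gives
$$\sum_jC_j\le2I(s).\tag{6}$$
This proves the bound on $c(s)$. For the workers outside $E$, the choice $J=\emptyset$ and the inequality $e^z-1\le ze^z$ give $D\le e^{c(s)}(1+6I(s))$.

Apply Lemma 5 to those workers with $\alpha=P_E(x)$ and $\beta=Q_E(x)$, and sum over $x$. We get $\sum\min(P_g,P_h)\le e^{-I(s)}$ for every pair, and $\sum\min(P_g,P_h)\ge e^{-I(s)}/(4D)$ for the chosen pair. The last paragraph of the previous proof then gives the result. ∎

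## Appendix B: Proof of Theorem 3

We omit the superscript $gh$. Fix $\theta\in(0,1/2)$ and put $\Theta=[\theta,1-\theta]$. All error terms are uniform over $t\in\Theta$, $\rho\in\mathcal P$, $G\in\mathcal G$, tasks and workers. We let $\theta\to0$ at the end; the estimators do not depend on $\theta$.

Set
$$\omega=\min(\ell,1/\delta),\qquad T=\lfloor\sqrt{\log\omega}\rfloor,\qquad\zeta=\omega^{-1/10}.$$
Then $n\ge\omega\to\infty$ and $T\to\infty$, while $c^T=\omega^{o(1)}$ for every constant $c>0$.

**Lemma 6.** *For all lists of classes $y,y'$ and all $t\in(0,1)$,*
$$c_0\le b_\infty(t):=\mathbb E_\mu\sum_k\pi_{gk}^{1-t}\pi_{hk}^t\le\psi(t,(y,y'))\le\psi(t,y)\le1.$$
*Moreover, $b_r\downarrow b_\infty$ uniformly on $\Theta\times\mathcal P$.*

*Proof.* The first inequality is immediate. The others follow from Hölder's inequality, by integrating out $\pi$ or summing out answers.

Draw $\pi\sim\mu$, and then independent pairs $(y_s,x_s)$ with $y_s\sim\rho$ and $x_s\sim\pi_{y_s*}$. Let $M^{(r)}$ be the conditional mean of $\pi$ given the first $r$ pairs. Then
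$$b_r=\mathbb E\sum_k(M^{(r)}_{gk})^{1-t}(M^{(r)}_{hk})^t.$$
By the law of large numbers and Assumption 2(3), the infinite sequence determines $\pi$. Martingale convergence gives $M^{(r)}\to\pi$ almost surely, so $b_r\downarrow b_\infty$. These functions are continuous on the compact set $\Theta\times\mathcal P$, and Dini's theorem gives uniformity. ∎

We also use three elementary facts.

- **(F1)** The map $b\mapsto\log(1-p+pb)$ is $(p/c_0)$-Lipschitz on $[c_0,\infty)$. Changing every $b_{N_j-1}$ by $o(1)$ within this range, or dropping workers with $\sum p_j=o(\ell)$, thus changes $F$ by $o(\ell)$.
- **(F2)** A nonnegative concave function $f$ on $(0,1)$ satisfies $\max_\Theta f\ge(1-2\theta)\sup f$. To see this, replace $t$ by $(1-2\theta)t+\theta$. This applies to $F$ and to $-\sum_j\log B_j$, since positive sums of exponentials are log-convex.
- **(F3)** Suppose that the proportions of $G$ are within $\ell^{-1}+n^{-1/3}$ of $\rho$. The classes of $r\le T$ distinct random tasks from $[n]$ or $[n]\setminus\{i\}$ have a law within total variation $O(T^2\omega^{-1/3})$ of $\rho^{\otimes r}$. This follows by coupling with sampling with replacement.

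*Proof of Theorem 3.* We have $F\le\ell/c_0$ by (F1), and $F(1/2,\rho)\ge\ell(1-b_0(1/2,\rho))$ by Lemma 6. Here $b_0$ does not depend on $\rho$, and $b_0(1/2,\rho)<1$ because the rows of $\bar\pi$ are distinct. Thus $R^*$ is of order $\ell$.

**First, we prove the lower bound.** Take $\rho\in\mathcal P$, $g\ne h$, and ground truths whose proportions are within $1/n$ of $\rho$. Redraw $\lceil n/\ell\rceil$ fixed coordinates independently and uniformly from $\{g,h\}$. The proportions stay within $1/\ell+2/n$ of $\rho$, so this prior is supported on $\mathcal G$ for $n\ge3$.

For a redrawn task $i$, reveal all other ground truths. Under either value of $G_i$, the workers' records of tasks and labels are independent. The record of worker $j$ has
$$B_j(t)=1-p_j+p_j\mathbb E\psi(t,y),$$
where $y$ lists the classes of $N_j-1$ distinct random tasks other than $i$.

On $\Theta$, we have $\mathbb E\psi(t,y)\ge b_{N_j-1}(t,\rho)-o(1)$. This follows from (F3) if $N_j\le T$, and from Lemma 6 if $N_j>T$. By (F1) and (F2),
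$$-\log\min_t\prod_jB_j(t)\le(1-2\theta)^{-1}\sup_tF(t,\rho)+o(\ell).$$
Also $e^{C_j}-1\le p_j/c_0$, so $D\le1+3\ell/c_0$. Apply Lemma 5 to each redrawn task, and optimize over $\rho,g,h$. The minimax error is at least
$$\frac{\exp\big(-(1-2\theta)^{-1}R^*-o(\ell)\big)}{8\ell(1+3\ell/c_0)}.$$

**Second, we construct a rough estimate.** Fix $G\in\mathcal G$ and a corresponding $\rho$. Using only the workloads, reserve a set $J_0$ of workers with $p_j\le\delta$ such that
$$\ell\omega^{-1/4}\le\ell_0:=\sum_{j\in J_0}p_j\le\ell\omega^{-1/4}+1.$$
Let $V_i\in\mathbb R^K$ count their labels on task $i$, so that $\mathbb EV_i=\ell_0\bar\pi_{G_i*}$. Let $\tilde G_i$ minimize $\|V_i-\ell_0\bar\pi_{g*}\|_1$ over $g$. An error forces $\|V_i-\mathbb EV_i\|_1\ge\gamma\ell_0$ for a constant $\gamma>0$.

Put $U=\sum_i\|V_i-\mathbb EV_i\|_1$. Each coordinate of $V_i$ is a sum of independent indicators, so
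$$\mathbb EU\le n\sqrt{K\ell_0}=O(n\ell_0\omega^{-3/8}).$$
Changing the record of worker $j$ changes $U$ by at most $2N_j$. McDiarmid's bounded differences inequality gives
$$\mathbb P(U>\mathbb EU+z)\le\exp\Big(-\frac{z^2}{2\sum_{j\in J_0}N_j^2}\Big).$$
Take $z=n\ell_0\omega^{-1/3}$ and use $\sum_{J_0}N_j^2\le n^2\ell_0/\omega$. Except with probability $\exp(-\ell\omega^{1/12}/2)$, the estimate $\tilde G$ has $O(n\omega^{-1/3})$ errors. This exceptional probability is negligible compared with $e^{-R^*}$. We condition on reserved records for which the error bound holds.

**Third, we refine the estimate.** For task $i$ and each unreserved $j\in W_i$, select a uniformly random ordered list of $r_j=\min(N_j-1,T)$ other tasks from $A_j$. Let $y$ and $\tilde y$ be their true and estimated classes. Let $x$ consist of $x_0=X_{i,j}$ followed by the worker's answers on that list. Define
$$f_j(g)=q(x\mid g,\tilde y)+\zeta,\qquad\hat G_i\in\arg\max_g\prod_jf_j(g).$$

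Suppose that $G_i=g$ and $h\ne g$. We claim that
$$\mathbb E\big[(f_j(h)/f_j(g))^t\mid i\in A_j\big]\le b_{N_j-1}(t,\rho)+o(1).\tag{7}$$
We use only that each score lies between $\max(q,\zeta)$ and $q+2\zeta$, with $q$ evaluated at the same arguments.

The event $\tilde y\ne y$ has probability $O(T\omega^{-1/3})$, and the ratio is $O(1/\zeta)$. This event therefore contributes $o(1)$. Given a list with $\tilde y=y$, the law of $x$ is $q(\cdot\mid g,y)$, and the conditional mean is at most
$$\sum_xq(x\mid g,y)^{1-t}\big(q(x\mid h,y)+2\zeta\big)^t\le\psi(t,y)+K^{T+1}(2\zeta)^\theta=\psi(t,y)+o(1).$$
By (F3), its average is at most $b_{r_j}+o(1)$. Lemma 6 now gives (7).

The unreserved workers are independent. Markov's inequality, (7) and (F1) yield
$$\mathbb P(\hat G_i=h)\le\prod_{j\text{ unreserved}}\big(1-p_j+p_j(b_{N_j-1}+o(1))\big)\le e^{-F(t,\rho)+o(\ell)}.$$
Optimize over $t\in\Theta$, use (F2), and sum over $h$. The error rate is at most $\exp(-(1-2\theta)R^*+o(\ell))$. Letting $\theta\to0$ matches the lower bound.

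**Finally, we remove the knowledge of $\mu$.** Under the additional conditions, compactness gives a constant $\rho_{\min}>0$ below all entries of all priors in $\mathcal P$. Take $\tilde G_i\in\arg\max_kV_{ik}$. An error again forces a deviation of order $\ell_0$, so the second step is unchanged. It remains to find scores that satisfy (7) and do not use $\mu$.

*Workers with $N_j\le T$.* For each $N\le T$, reserve $\lceil\ell\sqrt n\rceil$ further workers of workload $N$, or all of them if there are fewer. The sum of their $p_j$ is $O(\ell T^2/\sqrt n)=o(\ell)$. We need scores only for workloads that still have unreserved workers, and for these the reserved sample has full size.

List the tasks of each such reserved worker in random order, and record their estimated classes $z\in[K]^N$ and the answers $x\in[K]^N$. Given $\tilde G$, these pairs are independent and identically distributed. By (F3) and the accuracy of $\tilde G$, their law is within total variation $O(T^2\omega^{-1/3})$ of $\rho^{\otimes N}(z)q(x\mid z)$.

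By Hoeffding's inequality, all empirical frequencies are within $\omega^{-1/5}$ of their means, except with the negligible probability $2TK^{2T}\exp(-2\ell\omega^{1/10})$. Since $\rho^{\otimes N}(z)\ge\rho_{\min}^T=\omega^{-o(1)}$, the empirical conditional frequencies then satisfy
$$|\hat q-q|\le\omega^{-1/5+o(1)}\le\zeta.$$
Condition on these records too. The scores $\hat q+\zeta$ lie between $\max(q,\zeta)$ and $q+2\zeta$, so (7) holds.

*Workers with $N_j>T$.* Let $\hat\pi$ be the empirical confusion matrix of the $T$ pairs $(\tilde y_s,x_s)$, with empty rows set to zero. Put $\xi=T^{-1/4}$ and $f_j(g)=\hat\pi_{gx_0}+\xi$.

Consider the event that $\tilde y=y$, every class appears at least $\rho_{\min}T/2$ times, and $|\hat\pi-\pi^j|\le\xi$ entrywise. By (F3) and Hoeffding's inequality, it fails with probability $O(T^2\omega^{-1/3}+e^{-c\sqrt T})=o(\xi)$, for a constant $c>0$. The ratio of scores is at most $2/\xi$, so failure contributes $o(1)$.

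On the event, the ratio is at most $(\pi^j_{hx_0}+2\xi)/\pi^j_{gx_0}$. Since $x_0\sim\pi^j_{g*}$, the mean of the $t$-th power of this bound is at most $b_\infty(t)+K(2\xi)^\theta$. Lemma 6 again gives (7).

Each label requires $O(T)$ other answers, and the tables have $n^{o(1)}$ entries. Both estimators therefore run in polynomial time. ∎

## Appendix C: Proof of Proposition 4

(a) Put $z=\sqrt{(1-\epsilon)/\epsilon}=e^{\Delta_j/4}$. We have $e^{-I}=(2\sqrt{\epsilon(1-\epsilon)})^m$ and $\binom mk\le2^m/\sqrt m$. Majority voting thus has error at most
$$\frac{e^{-I}}{\sqrt m}\sum_{k\ge0}z^{-(2k+1)}\le\frac{e^{-I}}{\sqrt m\,(z-1)}.$$
Also $\mathcal M\le e^{-I}$ and $D\le1+13\sqrt m(z-1)$. Together these give the upper bound. The lower bound is Theorem 1.

(b) Choose class 1 exactly when some worker answers 2. The two error probabilities are $a^m$ and at most $m\epsilon=a^m$, so $\mathcal M\le a^m$.

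Put $V=m(1/a-1)$. The terms with zero and one answer equal to 2 give
$$B_1(t)^m\ge(1-a^m)\,a^m\max(a^{-mt},V^{1-t}).$$
Use the first term for $t\ge m^{-1/2}$ and the second otherwise. This shows that $e^{-I}\ge(1-o(1))a^mV$. For large $m$, we also have $B_1(t)\ge a$, so $C_j\le\log(1/a)$ and $D\le1+3V$.

(c) For a pair attaining $I$, we have $C_j\le I$, and $\sum_jC_j\le2I$ by (6). Convexity gives $D\le1+6(e^I-1)\le6e^I$, which proves the first claim.

Jensen's inequality bounds $-\log B_j(t)$ by both $t\,\mathrm{KL}(P_j\|Q_j)$ and $(1-t)\mathrm{KL}(Q_j\|P_j)$, and hence by a quarter of the sum of the two divergences. With $z=1-\max_g\rho_g$, it follows that
$$\sum_{j,g,h}\rho_g\rho_h\mathrm{KL}(\pi^j_{g*}\|\pi^j_{h*})\ge2I(1-\|\rho\|_2^2)\ge2Iz.$$
Moreover, $H(\rho)\le z\log(e(K-1)/z)$. The maximum of $z\log(e(K-1)/z)-2Iz$ over $z\ge0$ is $(K-1)e^{-2I}$. ∎
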